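# Tight Relative Instantaneous Loss Bounds for Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a log-linear model with $m$ binary features, converting an on-line algorithm gives a relative expected instantaneous log loss of at most $m\ln(T+1)/T$ in trial $T$. Forster and Warmuth removed the logarithm for a single Bernoulli variable. We study how far it can be removed for graphical models with a known graph and unrestricted parameters. For binary variables and treewidth $w$ we prove the bound $O(\frac mT\min\{w+1,\ln(m+1),\ln(T+1)\})$ for arbitrary i.i.d. outcomes. The algorithm may predict outside the model, and we do not bound its running time. We prove a matching lower bound for the Ising model on every rectangular grid and for every $T$, even when the outcomes come from the model. For the complete graph on $N\ge2$ vertices and $T\ge N^2$ the optimal bound is $\Theta(N^2\ln N/T)$. It follows that the Ising models of a minor-closed class of graphs admit a bound $O(m/T)$ if and only if the class has bounded treewidth.

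**Contents.** 0. Introduction. 1. Notation and preliminaries. 2. Monomial comparators. 3. Graphical models. 4. Lower bounds. 5. Conclusion. Appendix A: Proof of Lemma 2.1. Appendix B: Proof of Lemma 4.4.

## 0. INTRODUCTION

Suppose that a learner sees $T-1$ independent outcomes from an unknown distribution and then assigns probabilities to the outcome of trial $T$. It pays the negative logarithm of the probability given to the outcome that occurs. Its *relative expected instantaneous loss* is its expected loss minus that of the best distribution in a *comparison class*.

Bounds for this loss can be derived from on-line bounds, usually at the price of a factor $\ln T$. Forster and Warmuth [11] set out to avoid this factor. They obtained the bound $1/T$ for Bernoulli comparators and then turned to general exponential families. Their general bound involves the supremum of a Hessian. As they point out, this supremum is infinite already in the Bernoulli case, because of the boundary of the family.

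The natural guess is that the boundary is harmless, so that a family with $m$ binary features has a bound $O(m/T)$. Classical asymptotics gives $m/(2T)$ at each interior point of such a family, and for the multinomial family the boundary does not even change this constant (Braess and Sauer [4]).

We show that the guess fails for Ising models and determine what replaces it.

- **Upper bound.** For binary variables on a known graph of treewidth $w$, the relative loss is at most a constant times
$$\frac mT\min\{w+1,\ \ln(m+1),\ \ln(T+1)\}$$
for every distribution of the outcomes (Theorem 3.1).
- **Lower bound.** This is optimal for every rectangular grid and every $T$, and for the complete graph on $N$ vertices when $T\ge N^2$ (Theorem 4.1).

On a grid, then, the factor $\ln T$ of the standard conversion is necessary until it reaches the width or the logarithm of the size. After that point the factor stays constant, however large $T$ becomes. Treewidth, which is familiar as a measure of the cost of inference, also measures the statistical cost of a parameter. Within minor-closed classes of graphs, counting parameters gives the right order exactly when the treewidth is bounded (Corollary 4.1).

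The parameters are unrestricted throughout, and our lower bounds use large couplings. Our algorithms know the features and may predict with distributions outside the comparison class. We make no claim about their running time.

Section 1 fixes the notation. Section 2 prepares a bound for classes whose probabilities are monomials. In Section 3 we cut a graphical model into such classes and prove the upper bound. The lower bounds are in Section 4, and Section 5 lists some open questions.

## 1. NOTATION AND PRELIMINARIES

The instance space $\mathcal X$ and the outcome space $\mathcal Y$ are finite. A comparator is a strictly positive conditional distribution $c(y|x)$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ let $L_{\mathcal D}(c)=\mathrm E_{(x,y)\sim\mathcal D}(-\ln c(y|x))$. A learning algorithm $Q$ maps $T-1$ examples to a conditional distribution. The best possible bound for a comparison class $\mathcal C$ is
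$$R(\mathcal C,T)=\inf_Q\sup_{\mathcal D}\Big(\mathrm E_{(z_1,\dots,z_{T-1})\sim\mathcal D^{T-1}}L_{\mathcal D}(Q(z_1,\dots,z_{T-1}))-\inf_{c\in\mathcal C}L_{\mathcal D}(c)\Big).\tag{1}$$

For density estimation there are no instances. In this case $R^\circ(\mathcal C,T)$ denotes (1) with the supremum restricted to $\mathcal D\in\mathcal C$. This is the minimax expected Kullback–Leibler divergence, and $R^\circ\le R$.

Let the outcome consist of $N$ variables with values in an alphabet of size $A\ge2$. The *log-linear model* with features $\phi_1,\dots,\phi_m:\mathcal Y\to\{0,1\}$, $m\ge1$, consists of the distributions
$$p_\theta(y)\propto\exp\Big(\sum_{i=1}^m\theta_i\phi_i(y)\Big),\qquad\theta\in\mathbb R^m.$$

A *tree decomposition* of the model is a tree with a *bag* of variables at each node, subject to two conditions. The bags that contain a given variable form a nonempty subtree, and each feature depends only on the variables of some bag. The *width* is the largest size of a bag minus one. The *treewidth* is the smallest possible width.

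The *Ising model* of a graph $G=(V,E)$ has outcomes $y\in\{0,1\}^V$ and the $m=|V|+|E|$ features $y_v$ for $v\in V$ and $y_uy_v$ for $uv\in E$. Its treewidth is that of $G$. We write $R(G,T)$ and $R^\circ(G,T)$ for this class. The $w\times L$ grid with $w\le L$ has treewidth at most $w$, and $wL\le m\le3wL$.

Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 2. MONOMIAL COMPARATORS

Let $d,B\ge1$ be integers. We call $\mathcal C$ a *$(d,B)$-monomial class* if the following holds. For each pair $(x,y)$ there is a monomial $\mu_{x,y}$ of degree at most $B$ in $d$ variables, and for each $c\in\mathcal C$ there is a $t\in(0,\infty)^d$ with $c(y|x)=\mu_{x,y}(t)$ for all $x,y$.

The tool of this section combines Shtarkov's normalized maximum likelihood [17] with growing epochs, which Hazan and Kale [12] used to remove a logarithm in stochastic optimization. For instances $\mathbf x=(x_1,\dots,x_n)$ and a strictly positive conditional distribution $u$, put
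$$Z(\mathbf x,u)=\sum_{y_1,\dots,y_n}\ \sup_{c\in\mathcal C}\prod_{j=1}^n\sqrt{c(y_j|x_j)\,u(y_j|x_j)}.\tag{2}$$

**LEMMA 2.1.** *For a $(d,B)$-monomial class, $\ln Z(\mathbf x,u)\le2d\ln(200B)$ for all $n$, $\mathbf x$ and $u$.*

The proof is in Appendix A. The bound does not depend on $n$, and this is what removes the factor $\ln T$.

**LEMMA 2.2.** *For a $(d,B)$-monomial class and every $T\ge1$ there is an algorithm with strictly positive predictions whose relative expected instantaneous loss is at most $24d\ln(200B)/T$ for every $\mathcal D$.*

*Proof.* Let $\rho=2d\ln(200B)$. We prove the bound $12\rho/T$ by induction on $T$.

For $T\le6$ predict with $u_0(y|x)=\sup_cc(y|x)/S(x)$, where $S(x)$ is the normalizer. For $n=1$ we have $Z(x,u_0)=\sqrt{S(x)}$. Hence $\ln(c(y|x)/u_0(y|x))\le\ln S(x)\le2\rho\le12\rho/T$.

For $T\ge7$ let $n=\lceil T/4\rceil$ and $T'=T+1-n$, so that $3T/4\le T'<T$. Let $u$ be the output of the algorithm for $T'$ on the first $T'-1$ examples. There remain $n$ examples, including that of trial $T$.

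Dividing the summands of (2) by $Z(\mathbf x,u)$ gives a distribution $W_{\mathbf x}$ on $\mathcal Y^n$. For every $c\in\mathcal C$,
$$\sum_{j=1}^n-\ln W_{\mathbf x}(y_j|y_1,\dots,y_{j-1})\le\rho+\frac12\sum_{j=1}^n\big(-\ln c(y_j|x_j)-\ln u(y_j|x_j)\big).\tag{3}$$
For each $j=1,\dots,n$, insert the example of trial $T$ at position $j$ among the other $n-1$ remaining examples and form the $j$th conditional distribution in (3). This does not require the outcome of trial $T$. The algorithm predicts with the average of these $n$ distributions.

The remaining examples are i.i.d. and independent of $u$. So the $j$th distribution has the same expected loss as the $j$th term on the left of (3). By convexity of the loss, the expected loss of the average exceeds $L_{\mathcal D}(c)$ by at most
$$\frac\rho n+\frac12\big(\mathrm EL_{\mathcal D}(u)-L_{\mathcal D}(c)\big)\le\frac{4\rho}T+\frac{6\rho}{T'}\le\frac{12\rho}T.\qquad∎$$

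## 3. GRAPHICAL MODELS

### 3.1. Known Results

Two standard arguments need no assumption on the parameters. The first converts Shtarkov's algorithm and gives $m\ln(T+1)/T$. The second writes a model of treewidth $w$ on $N$ binary variables as a Bayesian network with at most $2^wN$ conditional probabilities and estimates each one separately. With the add-one rule and the leave-one-out calculation of [11] this gives $2^wN/T$. For bounds of this kind that hold with high probability see Dasgupta [7] and Bhattacharyya *et al.* [5].

Abbeel *et al.* [1] learn factor graphs in Kullback–Leibler divergence, with bounds that depend on a lower bound for conditional probabilities. Mourtada and Gaïffas [15] remove the factor $\ln T$ for Gaussian linear models and for logistic regression with bounded norms.

For the total variation distance, counting parameters is correct. Devroye *et al.* [9] show that the minimax rate for the Ising model of any graph is of order $\min\{1,\sqrt{m/T}\}$. Our lower bounds show that the log loss behaves differently. Figure 1 compares the bounds.

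| Graph | Standard upper bound on $T\cdot R$ | New bound on $T\cdot R$ |
|---|---|---|
| Treewidth $w$ | $\min\{2^wN,\ m\ln(T+1)\}$ | $O(m\min\{w+1,\ln(m+1),\ln(T+1)\})$ |
| $w\times L$ grid, $w\le L$ | $O(wL\min\{2^w,\ln(T+1)\})$ | $\Theta(wL\min\{w,\ln(L+1),\ln(T+1)\})$ |
| $K_N$, $T\ge N^2\ge4$ | $O(\min\{2^N,N^2\ln T\})$ | $\Theta(N^2\ln N)$ |

**FIG. 1.** Bounds for Ising models with unrestricted parameters.

### 3.2. New Algorithm and Proofs

We use the junction tree factorization of Lauritzen and Spiegelhalter [13], but we cut the tree only rarely. Each cut introduces a table with up to $A^{w+1}$ unknown entries. If the pieces contain about $A^{w+1}$ features, these tables increase the number of parameters only by a constant factor. The pieces are then exponentially large, but Lemma 2.2 charges each parameter only the logarithm of their size.

**THEOREM 3.1.** *Let $\mathcal C$ be a log-linear model with $m$ binary features, alphabet size $A$ and treewidth $w$. Then for every $T\ge1$,*
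$$R(\mathcal C,T)\le\frac1T\min\Big\{m\ln(T+1),\ \ 24(m+1)\ln\big(200(m+1)\big),\ \ 144\,m\ln\big(400A^{w+1}\big)\Big\}.$$

*Proof.* The first bound is the standard one. The likelihood of $T$ outcomes depends only on the sum of their feature vectors, which takes at most $(T+1)^m$ values. The maximal likelihoods of all sequences with a given sum add up to at most one. So the normalized maximum likelihood distribution has relative total loss at most $m\ln(T+1)$. Predicting with the average of its $T$ successive conditional distributions gives the bound.

Put $t_i=e^{\theta_i}$. Then $p_\theta(y)$ is a monomial of degree at most $m+1$ in $t_1,\dots,t_m$ and the reciprocal of the normalizer. Lemma 2.2 gives the second bound.

For the third bound let $M=A^{w+1}$. Take a rooted tree decomposition of width $w$ and assign each feature to a bag that contains its variables. By duplicating bags we may assume that each node has at most two children and at most one feature.

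*Cutting the tree.* We define weights and marks from the leaves upward. The weight of a node is the number of its features, plus one for each marked child, plus the weights of its unmarked children. A node is marked if its weight is at least $M$ or if it is the root. Each child contributes at most $M-1$, so all weights are at most $2M-1$.

Deleting the edge above each marked node splits the tree into *pieces*, which again form a rooted tree. The weight of the top node of a piece is the number of features in the piece plus the number of its child pieces. Let $P$ be the number of pieces other than the root piece. Summing the weights of the top nodes gives $PM\le m+P$, and therefore
$$PM\le\frac{M}{M-1}\,m\le2m.\tag{4}$$

*Factoring the comparators.* For a piece $\pi$ let $S_\pi$ be the intersection of its top bag with the bag above it. For the root piece let $S_\pi=\emptyset$. Let $V_\pi$ consist of the other variables in the bags of $\pi$.

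A variable lies in $V_\pi$ exactly when its highest bag lies in $\pi$. Thus the sets $V_\pi$ partition the variables, and each variable of $S_\pi$ lies in $V_{\pi'}$ for a proper ancestor $\pi'$ of $\pi$. Also $S_\sigma\subseteq S_\pi\cup V_\pi$ for every child $\sigma$ of $\pi$. From the leaves upward define
$$c_\pi(y_{V_\pi}|y_{S_\pi})=\frac1{g_\pi(y_{S_\pi})}\prod_{i\text{ assigned to }\pi}t_i^{\phi_i(y)}\prod_{\sigma\text{ child of }\pi}g_\sigma(y_{S_\sigma}),\tag{5}$$
where $g_\pi(y_{S_\pi})>0$ is chosen so that the sum over $y_{V_\pi}$ is one.

Any product of conditional distributions of $y_{V_\pi}$ given $y_{S_\pi}$, one for each piece, is a distribution on $\mathcal Y$. In $\prod_\pi c_\pi$ all tables $g_\pi$ cancel except for the constant of the root piece. Hence $\prod_\pi c_\pi=p_\theta$.

*Learning the factors.* As $\theta$ varies, the conditional distributions (5) form a $(d_\pi,2M)$-monomial class. Its variables are the $t_i$ assigned to $\pi$, the entries of the tables of the children of $\pi$, and the reciprocals of the entries of $g_\pi$. The root table has one entry. Every other table has at most $M$ entries and is used by two pieces. So by (4),
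$$\sum_\pi d_\pi\le m+2PM+1\le6m.$$

For each piece run the algorithm of Lemma 2.2 with instances $y_{S_\pi}$ and outcomes $y_{V_\pi}$. Predict with the product of the resulting conditional distributions. The loss of this product and the loss of $p_\theta$ are both sums over the pieces. So for every $\theta$ their expected difference is at most
$$\sum_\pi\frac{24d_\pi\ln(400M)}T\le\frac{144\,m\ln(400M)}T.\qquad∎$$

## 4. LOWER BOUNDS

**THEOREM 4.1.** *(a) Let $G$ be the $w\times L$ grid, $1\le w\le L$. For every $T\ge1$, both $R^\circ(G,T)$ and $R(G,T)$ are*
$$\Theta\Big(\frac{wL}T\min\{w,\ \ln(L+1),\ \ln(T+1)\}\Big).$$
*(b) For the complete graph $K_N$ with $N\ge2$ and every $T\ge N^2$, both $R^\circ(K_N,T)$ and $R(K_N,T)$ are $\Theta(N^2\ln N/T)$.*

The upper bounds follow from Theorem 3.1. For the lower bounds we hide many independent $h$-bit numbers in the distribution. Each is revealed by an outcome of probability $1/T$, and the learner pays $h\ln2$ when it meets one for the first time.

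Rare events of this kind underlie the lower bound of Fogel and Feder [10] for VC classes. Chardon *et al.* [6] isolate such events with polynomials to bound likelihood ratios in logistic regression with real instances. We use a parabola for the same purpose. The difficulty is that our features are bits, and we can spend only a constant number of them on each hidden number.

### 4.1. Priors and Penalties

Let $\overline{\mathcal C}_G$ be the closure of the Ising model of $G$. Draw $P$ from a prior on $\overline{\mathcal C}_G$, and then draw $Y_1,\dots,Y_T$ i.i.d. from $P$. With $\mathrm H$ denoting entropy, define
$$I(G,T)=\sup_{\text{priors}}\big(\mathrm H(Y_T|Y_1,\dots,Y_{T-1})-\mathrm H(Y_T|P)\big).\tag{6}$$

An *energy* of $G$ is a linear combination of its features and the constant one. A *penalty* is a nonnegative energy. Suppose that a penalty $F$ has a nonempty zero set, and let $E$ be any energy. Then the distribution proportional to $e^{-E}$ on this zero set lies in $\overline{\mathcal C}_G$, because it is the limit of the Ising distributions for $E+\lambda F$ as $\lambda\to\infty$.

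Adding penalties intersects their zero sets. We use the following ones.

| Constraint on bits | Penalty |
|---|---|
| $x=0$; $x=1$ | $x$; $1-x$ |
| $x=y$; $x=1-y$ | $(x-y)^2$; $(x+y-1)^2$ |
| $z=xy$ | $3z+xy-2xz-2yz$ |
| $(x_1,\dots,x_r)$ is a unit vector | $(x_1+\dots+x_r-1)^2$ |
| $x+y+z=2v$ | $(x+y+z-2v)^2$ |

In particular, a clique with one vertex for each input and gate can enforce the computation of any circuit of binary AND gates and NOT gates. Unused vertices are always fixed to zero.

We say that $G$ *simulates* $G'$ if some injection $\{0,1\}^{V(G')}\to\{0,1\}^{V(G)}$ carries every Ising distribution of $G'$ into $\overline{\mathcal C}_G$. By continuity it then carries all of $\overline{\mathcal C}_{G'}$ into $\overline{\mathcal C}_G$, so simulation is transitive.

**LEMMA 4.1.**

1. *$R^\circ(G,T)\ge I(G,T)$.*
2. *If $G$ simulates $G'$, then $I(G,T)\ge I(G',T)$. Every graph simulates its minors.*
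3. *For a disjoint union of graphs, $I$ is at least the sum of the values for the parts.*
4. *$I(G,T)\ge|V(G)|/(3(T+1))$.*

*Proof.* For a prior on the Ising model itself, the difference in (6) is the relative loss of the Bayes optimal algorithm, which is at most $R^\circ$. Such priors are weakly dense among all priors on $\overline{\mathcal C}_G$. The difference is weakly continuous, since the outcome space is finite. This proves part 1.

Injections preserve entropies. To simulate a minor, impose equality along the contracted edges and fix the deleted vertices to zero. This proves part 2. Part 3 follows by taking independent priors and product distributions.

For a single vertex take the uniform prior on the bias. The posterior mean after $T-1$ outcomes has mean squared error $1/(6(T+1))$. By Pinsker's inequality its expected divergence is at least twice as large. Parts 2 and 3 now give part 4. ∎

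### 4.2. Hiding $h$ Bits per Feature

To single out a hidden number $a_j$ we use the energy $(a-a_j)^2$. It contains the product of $a$ with a parameter that depends on $j$. Writing $a$ in binary would cost $h$ features for each $j$, and the resulting lower bound would be only $\Omega(m/T)$. The next lemma performs the multiplication with four features for each $j$.

Let $h\ge1$, $q=2^h$ and $[q]=\{1,\dots,q\}$. Let $J=\mathbb F_q^2$ be the affine plane over the field with $q$ elements.

**LEMMA 4.2.** *There are functions $b_p:J\times[q]\to\{0,1\}$, $p\in D$, with $|D|\le4q^2$, whose linear span contains every function*
$$(j,a)\mapsto\xi_j+a\,\psi_j+\chi_a,\qquad\xi,\psi\in\mathbb R^J,\quad\chi\in\mathbb R^q.$$

*Proof.* Enumerate the field. Given $(j,a)$, let $\ell_1,\dots,\ell_a$ be the lines through $j$ whose slopes are the first $a$ field elements. We use four groups of functions:

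- the $q^2$ indicators of the value of $j$;
- the $q$ indicators of the value of $a$;
- for each of the $q^2$ nonvertical lines, the indicator that it is among $\ell_1,\dots,\ell_a$;
- for each of the $q^2$ points, the indicator that it lies in $\ell_1\cup\dots\cup\ell_a$.

Two of the chosen lines meet only in $j$. Therefore
$$\sum_{i=1}^a\ \sum_{v\in\ell_i}\psi_v\ -\sum_{v\in\ell_1\cup\dots\cup\ell_a}\psi_v=(a-1)\psi_j.$$
The first sum is a linear combination of the third group, and the second sum is one of the fourth group. The first two groups supply $\xi_j+\psi_j+\chi_a$. ∎

We say that $G$ *holds $n$ planes of order $q$* if there is an injection $\iota:[n]\times J\times[q]\to\{0,1\}^{V(G)}$ with two properties. Its image is the zero set of a penalty. Moreover, for all $\kappa_0\in[n]$ and $p\in D$ there is an energy $E$ with
$$E(\iota(\kappa,j,a))=\mathbf 1[\kappa=\kappa_0]\,b_p(j,a)\quad\text{for all }\kappa,j,a.\tag{7}$$

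**LEMMA 4.3.** *If $G$ holds $n$ planes of order $q=2^h$, and $k=nq^2\le T$, then $I(G,T)\ge kh/(6T)$.*

*Proof.* Call the $k$ pairs $v=(\kappa,j)$ *blocks*. Give all blocks but one the probability $\omega_v=1/T$, and give the last block the remaining probability, which is positive. Draw independent uniform numbers $a_v\in[q]$.

By Lemma 4.2 and (7), for every $\lambda$ there is an energy whose value at $\iota(v,a)$ is
$$-\ln\omega_v+\lambda(a-a_v)^2.$$
Letting $\lambda\to\infty$ shows that $\overline{\mathcal C}_G$ contains the distribution $P$ that gives probability $\omega_v$ to $\iota(v,a_v)$ for every $v$.

Under this prior the blocks of $Y_1,\dots,Y_T$ are i.i.d. and independent of the numbers $a_v$. Given the first $T-1$ outcomes, $a_v$ is known if block $v$ has occurred, and it is uniform otherwise. So the difference in (6) equals
$$\sum_v\omega_v(1-\omega_v)^{T-1}\ln q\ \ge\ \frac{(k-1)h\ln2}{eT}\ \ge\ \frac{kh}{6T},$$
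where we used $k\ge4$. ∎

The planes fit into a grid of width $O(h)$ with constant area per block.

**LEMMA 4.4.** *There is an integer constant $C_1$ such that for every $h\ge1$ and $T\ge h^232^h$, the $C_1h\times C_1h32^h$ grid $G_h$ satisfies $I(G_h,T)\ge h^332^h/(6T)$.*

The construction is given in Appendix B.

### 4.3. Proof of Theorem 4.1

By Lemma 4.1 it suffices to bound $I$ from below.

(a) Let $\Lambda=\min\{w,\ln(L+1),\ln(T+1)\}$ and $h=\lfloor\epsilon\Lambda\rfloor$. Choose the absolute constant $\epsilon>0$ so small that $h\ge1$ implies
$$C_1h\le w,\qquad C_1h32^h\le L,\qquad h^232^h\le T.$$
If $h=0$, then $\Lambda<1/\epsilon$, and part 4 of Lemma 4.1 gives the claim. Otherwise $G$ contains at least $wL/(4C_1^2h^232^h)$ disjoint copies of $G_h$. Lemmas 4.1 and 4.4 give
$$I(G,T)\ge\frac{wL\,h}{24C_1^2T}\ge\frac{\epsilon\,wL\,\Lambda}{48C_1^2T}.$$

(b) By part 4 of Lemma 4.1 we may assume that $N$ exceeds a suitable constant. Encode $(j,a)$ by $3h$ bits. Using disjunctive normal forms, all functions $b_p$ can be computed by a circuit with $O(hq^5)$ inputs and gates. Choose $h=\Theta(\ln N)$ so that this number is at most $N/4$ and $10q^2\le N$.

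Let $n_1=\lfloor N/(10q^2)\rfloor$ and $n_2=\lfloor N/4\rfloor$. To the circuit add unit vectors $\alpha\in\{0,1\}^{n_1}$ and $\beta\in\{0,1\}^{n_2}$, and a gate $g_{r,p}=\alpha_rb_p$ for all $r\in[n_1]$ and $p\in D$. In total this takes at most $N/4+5q^2n_1+n_2\le N$ vertices.

The solutions of these constraints correspond bijectively to the triples $(\kappa,j,a)$ with $\kappa=(\alpha,\beta)$. The edge features $g_{r,p}\beta_{r'}$ are the energies required in (7). Thus $K_N$ holds $n_1n_2$ planes of order $q$. The number $k=n_1n_2q^2$ satisfies $N^2/160\le k\le N^2\le T$, so Lemma 4.3 gives $I(K_N,T)=\Omega(N^2\ln N/T)$. ∎

**COROLLARY 4.1.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\mathcal G$ has bounded treewidth, then $R(G,T)=\Theta((|V|+|E|)/T)$ for all $G=(V,E)\in\mathcal G$ and all $T$, with constants that depend only on $\mathcal G$.*
2. *Otherwise, for all $m,T\ge1$, the maximum of $R(G,T)$ over the graphs in $\mathcal G$ with $|V|+|E|\le m$ is $\Theta(\frac mT\ln(1+\min\{m,T\}))$.*

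*Both statements also hold for $R^\circ$.*

*Proof.* A graph of treewidth $w$ has at most $w|V|$ edges. So the first statement follows from Theorem 3.1 and Lemma 4.1.

Robertson and Seymour [16] proved that the graphs without a fixed planar minor have bounded treewidth. Hence in the second case $\mathcal G$ contains every grid. Theorem 3.1 gives the upper bound. The lower bound is Theorem 4.1(a) for the square grid of side $\max\{1,\lfloor\sqrt{m/3}\rfloor\}$. ∎

## 5. CONCLUSION

For log-linear models with binary features and binary variables, the factor $\ln T$ of the standard conversion can be capped at the order of the treewidth or of the logarithm of the number of features. For Ising models on grids no further improvement is possible, apart from constants. On these graphs arbitrary i.i.d. outcomes are, up to constants, no harder than outcomes from the model.

Three questions remain. We do not know the order of $R(G,T)$ for every individual graph. We do not know whether the bound of Theorem 3.1 can be attained in time polynomial in $N$, $m$, $T$ and $A^w$. Finally, it would be useful to know how large the couplings must be before the cost per parameter starts to grow.

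## APPENDIX A: PROOF OF LEMMA 2.1

The sum (2) is the moment of order $1/2$ of a maximal likelihood ratio. For the full multinomial family, Agrawal [2] bounded such moments independently of $n$. We reduce the general case to counting dimensions. The first step uses a basis of maximal volume, as in the barycentric spanners of Awerbuch and Kleinberg [3].

**LEMMA A.1.** *Let $\mathcal F$ be a set of real random variables on a finite probability space whose points all have positive probability. If $\mathcal F$ spans a space of dimension at most $H$, and $\mathrm E|f|^{1/2}\le\eta$ for all $f\in\mathcal F$, then $\mathrm E\sup_{f\in\mathcal F}|f|^{1/2}\le H\eta$.*

*Proof.* The set $\mathcal F$ is bounded, and we may replace it by its closure. Choose a basis $f_1,\dots,f_r\in\mathcal F$ of the span whose determinant has maximal absolute value. By Cramer's rule every $f\in\mathcal F$ has coefficients in $[-1,1]$ in this basis. Hence $|f|^{1/2}\le\sum_i|f_i|^{1/2}$. ∎

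### Expanding the Likelihood Ratio

Let $Y_j\sim u(\cdot|x_j)$ be independent. For $c\in\mathcal C$ put $r_j=c(Y_j|x_j)/u(Y_j|x_j)$, so that $\mathrm Er_j=1$. For complex $\zeta$ define
$$F_c(\zeta)=\prod_{j=1}^n\big(1+\zeta(r_j-1)\big)=\sum_{k\ge0}f_{k,c}\,\zeta^k.$$
Then $Z(\mathbf x,u)=\mathrm E\sup_cF_c(1)^{1/2}$. Let
$$\delta_j=1-\mathrm E\sqrt{r_j}=\tfrac12\mathrm E(\sqrt{r_j}-1)^2,\qquad s_c=-\ln\mathrm EF_c(1)^{1/2}=-\sum_j\ln(1-\delta_j)\ge\sum_j\delta_j.$$

For $|\zeta|=2$, $r>0$ and $v=\zeta(r-1)$ we have
$$|1+v|-1-\operatorname{Re}v\le\min\{|v|^2/2,\ 2|v|\}\le15(\sqrt r-1)^2.$$
The first inequality uses $|1+v|\le(1+|1+v|^2)/2$ and the triangle inequality. For the second, use the first term of the minimum if $r\le3$ and the second term if $r\ge3$.

Taking expectations and using independence gives $\mathrm E|F_c(\zeta)|\le\prod_j(1+30\delta_j)\le e^{30s_c}$. By Cauchy's formula on the circle $|\zeta|=2$,
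$$\mathrm E|f_{k,c}|\le2^{-k}e^{30s_c}.$$

Let $k_c=\lfloor90s_c\rfloor$ and $\gamma=0.99$. For $k>k_c$ we get $\mathrm E|f_{k,c}|\le(e^{1/3}/2)^k\le0.7^k$. By Jensen's inequality,
$$\mathrm E|f_{k,c}|^{1/2}\le\gamma^k\qquad(k>k_c).\tag{8}$$
The initial part $U_c=\sum_{k\le k_c}f_{k,c}$ equals $F_c(1)-\sum_{k>k_c}f_{k,c}$. Since $e^{-1/90}\le\gamma$,
$$\mathrm E|U_c|^{1/2}\le e^{-s_c}+\Big(\sum_{k>k_c}0.7^k\Big)^{1/2}\le3\gamma^{k_c}.\tag{9}$$

### Counting Dimensions

Fix $k$. Both $f_{k,c}$ and $\sum_{i\le k}f_{i,c}$ are polynomials of degree at most $kB$ in the parameter $t$ of $c$. Their coefficients are random variables that do not depend on $c$. So each of the sets $\{f_{k,c}:k_c<k\}$ and $\{U_c:k_c=k\}$ spans a space of dimension at most $\binom{d+kB}d$.

With empty suprema equal to zero, subadditivity of the square root gives
$$\sup_cF_c(1)^{1/2}\le\sum_{k\ge0}\Big(\sup_{c:\,k_c=k}|U_c|^{1/2}+\sup_{c:\,k_c<k}|f_{k,c}|^{1/2}\Big).$$
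By Lemma A.1, (8) and (9),
$$Z(\mathbf x,u)\le4\sum_{k\ge0}\binom{d+kB}d\gamma^k\le4\sum_{l\ge0}\binom{d+l}d\gamma^{l/B}=\frac4{(1-\gamma^{1/B})^{d+1}}.$$
Finally $\gamma^{1/B}\le1-1/(100B)$. So the right side is at most $4(100B)^{d+1}\le(200B)^{2d}$. ∎

## APPENDIX B: PROOF OF LEMMA 4.4

Let $\Gamma(s,l)$ be the graph formed by a sequence of $l$ cliques of size $s$, called *stages*, in which the $r$th vertices of consecutive stages are joined for every $r$. We first place the planes in such a graph and then simulate it on a grid.

### Placing the Planes in a Chain of Cliques

Identify $J\times[q]$ with $\{0,1\}^{3h}$. Use one stage for each pair $(p,\tau)\in D\times\{0,1\}^{3h}$, and let the stages with the same $p$ be consecutive. There are $l\le4q^5$ stages. Stage $(p,\tau)$ contains the following bits.

1. A register $(\sigma,i,\alpha,\beta)$. Here $\sigma=(j,a)$ and $i$ lie in $\{0,1\}^{3h}$, and $\alpha,\beta\in\{0,1\}^h$ are constrained to be unit vectors. Equality penalties make the register the same in all stages.
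2. A flag $f$. Equality penalties make it the same in all stages with the same $p$.
3. A circuit that enforces the implication "if $\sigma=\tau$, then $f=b_p(\tau)$" and computes the $h$ bits $g_r=f\cdot\mathbf 1[i=\tau]\cdot\alpha_r$.

Within one stage $\tau$ and $b_p(\tau)$ are constants. So the circuit has $O(h)$ gates, and $s=O(h)$ vertices per stage suffice.

For each $p$ exactly one stage has $\tau=\sigma$. This stage forces $f=b_p(\sigma)$ in all stages of $p$, and the other implications are vacuous. Thus every admissible value of the register extends to exactly one solution of all constraints.

Put $\kappa=(i,\alpha,\beta)$. On the solutions, the edge feature $g_r\beta_{r'}$ of stage $(p,\tau)$ equals
$$\mathbf 1[i=\tau]\,\alpha_r\,\beta_{r'}\,b_p(j,a).$$
These are all the functions required in (7). So $\Gamma(s,l)$ holds $h^2q^3$ planes of order $q$. Lemma 4.3 with $k=h^2q^5=h^232^h$ gives
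$$I(\Gamma(s,l),T)\ge\frac{h^332^h}{6T}\qquad\text{for }T\ge h^232^h.\tag{10}$$

### Simulating the Chain on a Grid

It is known that two-dimensional Ising models with fields can simulate other spin models (De las Cuevas and Cubitt [8]). We need constant area per edge, so we give the construction. It uses the crossing made of three parity gates (see McColl [14]).

A *cell* has four ports $\mathsf W,\mathsf N,\mathsf E,\mathsf S$, which form a cycle in this order, and a center $\mathsf O$ joined to all of them. Each of the triangles $\mathsf{WNO}$, $\mathsf{NEO}$ and $\mathsf{SWO}$ contains one more vertex $v$, joined to its three corners $x,y,z$. On each of these triangles impose $x+y+z=2v$. The constraints force
$$\mathsf O=\mathsf W\oplus\mathsf N,\qquad\mathsf E=\mathsf W,\qquad\mathsf S=\mathsf N,$$
and every value of $(\mathsf W,\mathsf N)$ extends to exactly one solution.

Arrange cells in $s$ rows and $sl$ columns, and join facing ports by edges. Divide this array into $l$ squares of side $s$. Impose equality on all joining edges inside each square. Then each row and each column of a square carries one bit. Also impose $\mathsf W=\mathsf N$ in the diagonal cells, so that row $r$ and column $r$ carry the same bit.

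The solutions now correspond bijectively to the configurations of $\Gamma(s,l)$. The edge $\mathsf{WN}$ of cell $(r,r')$ gives the product of bits $r$ and $r'$ of a stage. The edges between neighboring squares give the products between consecutive stages. Hence the array simulates $\Gamma(s,l)$.

A cell is a fixed planar graph. It has a polygonal drawing in a square with its ports at the midpoints of the four sides. Tracing this drawing on a sufficiently fine grid exhibits the cell as a minor of a $C_0\times C_0$ grid, for an odd constant $C_0$, with the midpoint of each side contracted into the corresponding port. Placing these grids side by side shows that the array is a minor of the $C_0s\times C_0sl$ grid.

Since $s=O(h)$ and $l\le4\cdot32^h$, this grid is a subgraph of $G_h$ for a suitable constant $C_1$. The claim follows from (10) and Lemma 4.1. ∎
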